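# How Much Local Data Does Over-the-Air Second-Order Learning Need? A $d+(d-s)^2$ Law for Gaussian Regression with Many Low-Energy Devices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Over-the-air aggregation of local Newton steps has been analyzed for devices that hold more samples than the model has parameters. We ask whether many devices can make up for a shortage of local data. Consider least-squares regression in dimension $d$, with $s$ i.i.d. Gaussian samples per device and an unknown covariance of condition number at most $\kappa$. The server has $k\le d$ antennas and a noiseless downlink. Suppose that there are polynomially many devices, that each has at most polylogarithmic total received energy, and that their combined channel gain and signal strength are sufficiently large polynomials in $d$. For $\kappa$ between a quasi-polynomial in $d$ and $e^d$, we prove that the minimum number of channel uses for a small constant excess risk is
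$$\frac{\big(d+(d-s)_+^2\big)\log\kappa}{k}$$
up to polylogarithmic factors in $d$. For weaker devices, polynomial $\kappa$ suffices and the bounds differ by one logarithm. The converse allows arbitrary nonlinear coding and unlimited interaction. An analog Newton-type algorithm attains the rate. In this regime, a cost linear in $d$ is therefore possible essentially only when $s\ge d-\sqrt d$. With $s\le0.99d$, learning the model takes nearly as many channel uses as learning the whole Hessian.

## I. Introduction

Federated learning (FL) trains a model on data that remain on many devices. In a wireless network, its main cost is the uplink. Over-the-air computation shortens each round, because simultaneous transmissions are added by the channel. Second-order methods such as DANE [2], GIANT [3] and COMRADE [4] reduce the number of rounds, because local Hessians serve as preconditioners.

Yang, Jiang, Wang, Zhou, Shi and Jones [1] combined these ideas by aggregating local Newton steps over the air. Curvature is then exploited without being transmitted. Their analysis requires at least of order $d\log d$ samples on each device, so that every local Hessian approximates the global one. Later over-the-air methods use diagonal or model-based Hessian estimates [5], [6].

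This requirement conflicts with the main use of over-the-air computation, which is to serve very many small devices. Together, such devices have ample data from a common distribution. One might hope that a suitable average of local statistics would work as well as an average of Newton steps.

The available converses do not decide this question. The bounds for over-the-air optimization in [7], [8] concern first-order oracles, and [9] studies over-the-air statistical estimation. Lower bounds for distributed quadratic problems restrict the available operations [10], [11] or use worst-case data [12], [13]. The quadratic memory bounds of [14]–[16] concern streaming or one-way protocols. To our knowledge, none of these works locates the required local sample size for interactive protocols on i.i.d. data.

We determine that sample size for Gaussian regression with many low-energy devices. In this regime no device can deliver a model vector alone, but the superposed signal is strong. It is the regime suggested by the energy scaling law of Sery and Cohen [17].

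### A. Contributions

Write $\Delta=\max\{d-s,0\}$ for the local sample deficit.

1. We prove a converse for all interactive protocols under a per-device energy budget (Theorem 1). For polylogarithmic energy, polynomially many devices and sufficiently large $\kappa$, it requires about $(d+\Delta^2)\log\kappa$ scalar observations. The main tool is a measure estimate for the covariances at which a bounded statistic of $s$ samples can respond to the regression vector (Lemma 3).
2. We give an analog algorithm with messages of length $O(d+\Delta^2)$ and logarithmically many rounds. It needs polynomially large combined gain and signal strength (Theorem 2).
3. We show that the bounds match up to logarithms on a common range (Corollary 1). On that range, receive beamforming loses nearly a factor $k$. When $s\ge d$, protocols that only average per-sample statistics lose nearly a factor $d$.

The converse weakens as the per-device energy grows. We do not settle the problem for unrestricted energy.

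### B. Organization and Notations

Section II gives the model and the algorithm. Section III states the bounds, and Section IV derives consequences for system design. The longer proofs are in the appendices.

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|x\|_A^2=x^\top Ax$. For a random vector or matrix, $\|X\|_{L^r}=(\mathbb E\|X\|_F^r)^{1/r}$. The projector onto a subspace $B$ is $P_B$. Logarithms are natural. Unless stated otherwise, $c,C$ and their indexed versions are positive absolute constants. The notation $\tilde\Theta$, $\tilde\Omega$ hides powers of $\log d$.

## II. Federated Learning Model and Algorithm

### A. Federated Learning System

Let $d\ge2$. Each of $m$ devices holds a set $\mathcal D_i$ of $s\ge1$ samples $(u,v)\in\mathbb R^d\times\mathbb R$. All samples are i.i.d. from an unknown member of the class $\mathcal P_\kappa$ of centered jointly Gaussian laws with
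$$I\preceq\Sigma:=\mathbb E\,uu^\top\preceq\kappa I,\qquad \mathbb E\,v^2\le1.$$
The loss $\mathbb E(v-u^\top w)^2$ has minimizer $w^*$ and excess risk $\mathcal E(w)=\|w-w^*\|_\Sigma^2$. A protocol is *$\epsilon$-accurate* if, for every law in $\mathcal P_\kappa$, its output satisfies $\mathcal E(\hat w)\le\epsilon$ with probability at least $1-\epsilon$.

The empirical objective used in [1] leads to the same problem, up to constant factors in $\epsilon$, once $ms\ge C(d+\log(1/\epsilon))/\epsilon^2$. Indeed, with probability $1-\epsilon$ the pooled squared loss is then within a factor $1\pm\epsilon$ of the population loss for all $w$.

### B. Federated Second-Order Optimization Algorithm

Put $s'=\min\{s,d+2\}$, $d_1=\max\{s'-2,0\}$ and $d_2=d-d_1\le\Delta+2$. Split $u=(u_1,u_2)$ into blocks of these sizes. Each device stacks $s'$ of its samples as the rows of $[U_1,U_2,\mathbf v]$.

Given $Q\ge2$, let $T$ be the least positive integer with $Q^{T-3}\ge100T^2(d+2)\kappa/\epsilon$, and set
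$$\iota=\frac{\sqrt\epsilon}{10TQ\sqrt{d+2}},\qquad\lambda_t=\iota^2Q^t.$$
Then $\lambda_{T-1}\ge\kappa$ and $T=O(1+\log(d\kappa/\epsilon)/\log Q)$. Below, $\operatorname{Avg}$ is an over-the-air estimate of the mean of a local statistic. Each call uses a fresh group of devices.

**Algorithm 1.** Steps that concern an empty block are skipped.

1. **Local elimination.** Each device chooses a unit vector $\mathbf c$, depending only on $U_1$, with $U_1^\top\mathbf c=0$. It forms $\tilde u=U_2^\top\mathbf c$ and $\tilde v=\mathbf v^\top\mathbf c$.
2. **Whitening of the second block.** Start from $W_0=\kappa I$. For $0\le t<T$, set
$$W_{t+1}=W_t^{1/2}\Big[\operatorname{Avg}\big(W_t^{-1/2}\tilde u\tilde u^\top W_t^{-1/2}\big)+\iota I\Big]W_t^{1/2},$$
where the estimate is symmetrized. Stop and output zero if $W_{t+1}$ is not positive definite. Then set $\hat w_2=W_T^{-1/2}\operatorname{Avg}(W_T^{-1/2}\tilde u\tilde v)$.
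3. **Local Newton steps on the first block.** Start from $w^{(0)}=0$. For $0\le t<T$, with $H=U_1^\top U_1/s'$, set
$$p_t=(H+\lambda_tI)^{-1}U_1^\top\big(U_1w^{(t)}+U_2\hat w_2-\mathbf v\big)/s',\qquad w^{(t+1)}=w^{(t)}-\lambda_t^{-1/2}\operatorname{Avg}(\lambda_t^{1/2}p_t).$$
4. **Output** $\hat w=(w^{(T)},\hat w_2)$.

Step 1 is Frisch–Waugh elimination [18]. Step 2 is the recursive preconditioning of Kamath, Li, Singhal and Ullman [19]. In Step 3 the damping *increases*. The steps shrink and can be amplified before transmission, in the spirit of Schalkwijk and Kailath [20].

### C. Communication Model

In slot $t=1,\dots,N$, the server receives
$$y_t=\sum_{i=1}^mh_ix_{i,t}+e_t,\qquad e_t\sim\mathcal N(0,I_k)\text{ i.i.d.}$$
The channel vectors $h_i\in\mathbb R^k$ are known and satisfy $\|h_i\|\le1$. Their combined gain is $g=\lambda_{\min}(\sum_ih_ih_i^\top)$.

In a general protocol, $x_{i,t}$ is any measurable function of $\mathcal D_i$, all earlier outputs, and a shared random seed. The final estimate is a function of the outputs and the seed. For all values of its arguments, each device obeys
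$$\sum_{t=1}^Nx_{i,t}^2\le E,\tag{1}$$
where $E>0$. A hard constraint of this kind also holds for the normalized signals of [1]. Let $N^*$ be the least $N$ for which a $0.01$-accurate protocol exists.

We call a protocol *scalar* if $k=1$ and all $h_i=1$. Reading the antennas one at a time turns any protocol into a scalar protocol with $n=kN$ observations and the same budget $E$.

To implement $\operatorname{Avg}$ for a statistic of length $l$ on a group $\mathcal S$, fix $\omega\in(0,1)$. Each device clips its statistic to norm $2d/\omega$ and arranges it as a zero-padded $k\times\lceil l/k\rceil$ matrix $\Phi_i$. It transmits the row $\rho h_i^\top\Phi_i$, where $\rho=\omega\sqrt E/(2d)$. This respects (1). The server multiplies the received block by $\rho^{-1}(\sum_{i\in\mathcal S}h_ih_i^\top)^{-1}$.

## III. Theoretical Analysis

### A. Preliminaries

The converse uses the following laws. For $1\le q<d$, $M\in\mathbb R^{(d-q)\times q}$ and $\theta\in\mathbb R^q$, take independent standard Gaussians $z\in\mathbb R^{d-q}$, $v\in\mathbb R$ and $\xi\in\mathbb R^q$. Set
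$$u=\big(z,\ M^\top z+\eta(\theta v+\xi)\big),\qquad\eta=(41d)^2/\sqrt\kappa.\tag{2}$$
If $\|M\|\le40d$, $\|\theta\|\le2$ and $\eta\le1/3$, the eigenvalues of $\operatorname{Cov}(u)$ lie in $[\eta^2/(41d)^2,(41d)^2]$. Multiplying $u$ by the public constant $41d/\eta$ therefore gives a law in $\mathcal P_\kappa$. We suppress this rescaling. For $w=(w_1,w_2)$, split as in (2), direct calculation gives
$$\mathcal E(w)\ge\|w_1+Mw_2\|^2+\Big\|\eta w_2-\frac{\theta}{1+\|\theta\|^2}\Big\|^2.\tag{3}$$
We draw $M$ from the standard Gaussian measure $\gamma$.

Informally, a device sees a coordinate of $\theta$ only after cancelling a column of $M$ to precision $\eta$. Its own data give just $s$ equations for that column. The missing information must cross the channel.

A local data set has the form $(Z,\mathbf v,ZM+\eta\mathbf v\theta^\top+\eta\Xi)$. Its score with respect to $\theta$ is $S=\Xi^\top\mathbf v$. A *test* is a measurable function $\phi$ from local data sets to the unit ball of a finite-dimensional Euclidean space. Its response to $\theta$ is the Jacobian
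$$G_\phi(M,\theta)=\partial_\theta\,\mathbb E_{M,\theta}\,\phi=\mathbb E_{M,\theta}[\phi S^\top].$$
Let $\mathcal C_\phi(M)$ be the convex hull of $\{G_\phi(M,\theta)^\top G_\phi(M,\theta):\|\theta\|\le2\}$. We call $M$ *$\delta$-sensitive for $\phi$* if some matrix in $\mathcal C_\phi(M)$ has at least $q/2$ eigenvalues greater than $\delta^2$.

For a deterministic scalar protocol, let $Y\in\mathbb R^n$ be the vector of observations and $L(y\mid M,\theta)$ its density. Put
$$\mathcal I=\frac n2\log\Big(1+\frac{m^2E}n\Big),\qquad\Lambda=\big(E+\log(2mdn)\big)\log(2+nE).$$

### B. Converse Analysis

The first lemma is a standard information bound.

**Lemma 1.** If $(\mathcal A_y)$ is a measurable family of sets with $\gamma(\mathcal A_y)\le\beta<1$, then
$$\mathbb P(M\in\mathcal A_Y)\log(1/\beta)\le\mathcal I+\log2.$$

*Proof.* The superposed signal has energy at most $m^2E$. Gaussian maximum entropy and concavity give $I(M;Y)\le h(Y)-h(e_1,\dots,e_n)\le\mathcal I$. Apply data processing to the event $\{M\in\mathcal A_Y\}$, whose probability under the product of the marginals is at most $\beta$. ∎

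The second lemma controls an entire interactive protocol by one test per transcript.

**Lemma 2.** Let $s\le d$. For every deterministic scalar protocol there are tests $\phi_y$, $y\in\mathbb R^n$, with the following property. For every fixed $(M,\theta)$ and every orthogonal projector $\Pi$ that is a measurable function of $Y$,
$$\|\Pi\nabla_\theta\log L(Y\mid M,\theta)\|_{L^2}\le1+e^{C_1\Lambda}\|G_{\phi_Y}(M,\theta)\Pi\|_{L^2}.$$

The third lemma is the main estimate. A test is sensitive only on a set that takes about $\Delta^2\log\kappa$ nats to locate.

**Lemma 3.** Let $q=\lfloor\Delta/10\rfloor$ and $0<\delta<1$. Suppose that $q\ge C_2\log(d/\delta)$ and $\eta\le(\delta/d)^{C_2}$. For every test $\phi$,
$$\gamma\{M:M\text{ is }\delta\text{-sensitive for }\phi\}\le\eta^{\,c_2q^2/\log(d/\delta)}.$$

Lemmas 2 and 3 are proved in Appendices A and B. Appendix C combines the three lemmas to obtain the converse.

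**Theorem 1.** Consider a $0.01$-accurate protocol that satisfies (1), and let $n=kN$. If $\log\kappa\ge C\Lambda$, then
$$n\log\Big(1+\frac{m^2E}n\Big)\ \ge\ c\Big(d+\frac{\Delta^2}\Lambda\Big)\log\kappa.$$

### C. Convergence Analysis

**Lemma 4.** Suppose that $\sum_{i\in\mathcal S}h_ih_i^\top\succeq g'I$ with $g'>0$. If a local statistic $\varphi$ of length $l$ has $\|\varphi\|_{L^2}\le2d$, then
$$\mathbb E\|\operatorname{Avg}(\varphi)-\mathbb E\varphi\|^2\le4d^2\Big(\omega^2+\frac k{g'}+\frac{l+k}{E\omega^2g'^2}\Big).$$

*Proof.* Write $\Omega=\sum_{i\in\mathcal S}h_ih_i^\top$. The estimate equals $\Omega^{-1}\sum_ih_ih_i^\top\Phi_i$ plus independent noise. Its mean is $\mathbb E\Phi_i$, and the clipping bias is at most $2d\omega$. The sampling variance is at most $4d^2\sum_i\|\Omega^{-1}h_i\|^2=4d^2\operatorname{tr}\Omega^{-1}$. The noise variance is at most $(l+k)/(\rho g')^2$. ∎

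**Theorem 2.** Let $0<\epsilon<1$ and $Q\ge2$. Suppose that
$$g\min\{1,\sqrt E\}\ge\big(kdQ\log(2\kappa)/\epsilon\big)^C.$$
With suitable groups and $\omega$, Algorithm 1 satisfies (1), is $\epsilon$-accurate, and uses
$$N\le C\Big\lceil\frac{d+\Delta^2}k\Big\rceil\Big(1+\frac{\log(d\kappa/\epsilon)}{\log Q}\Big)$$
slots.

The proof is in Appendix D.

## IV. System Optimization

### A. Optimal Number of Channel Uses

**Corollary 1.** There is an absolute constant $\alpha_0$ such that, for every $\alpha\ge1$, some $\alpha'$ makes the following true for all large $d$. Suppose that
$$k\le d,\qquad m\le d^\alpha,\qquad g\min\{1,\sqrt E\}\ge d^{\alpha_0},\qquad\log\kappa\le d.$$

(i) If $E\le(\log d)^\alpha$ and $\log\kappa\ge(\log d)^{\alpha'}$, then
$$N^*=\tilde\Theta\Big(\frac{(d+\Delta^2)\log\kappa}k\Big).$$

(ii) If $E\le d^{-3}$ and $\kappa\ge d^{\alpha'}$, then, with constants depending on $\alpha$,
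$$c\,\frac{(d+\Delta^2/\log d)\log\kappa}{k\log d}\le N^*\le C\,\frac{(d+\Delta^2)\log\kappa}{k\log d}.$$

*Proof.* Theorem 2 with $Q=d$ gives the upper bounds. In particular, $n=kN^*=O(d^3)$, so $\log(1+m^2E/n)=O(\log d)$. Also $\Lambda=O((\log d)^{\alpha+1})$ in (i) and $\Lambda=O(\log d)$ in (ii). Now apply Theorem 1. ∎

For unit channel vectors in general directions, $g$ is of order $m/k$. Both cases then occur when $m$ is a large enough power of $d$.

### B. Design Consequences

The following statements assume the hypotheses of Corollary 1(i).

**1) More devices do not replace local data.** Up to logarithms, a deficit of $\sqrt d$ samples is free, and a larger deficit costs its square. For $s\le0.99d$, we have $N^*=\tilde\Theta(d^2\log\kappa/k)$. Up to logarithms, this is the cost of running Step 2 on the full covariance. It holds however large the polynomial number of devices is.

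**2) Nonlinear local processing is necessary.** Call a protocol *sample-additive* if each signal is an average, over the device's samples, of a function of one sample, the earlier outputs and the seed. Gradients and Hessian-vector products with per-sample clipping are examples.

Applying (1) to a data set of identical samples shows that each summand $1/s$ times that function has energy at most $E/s^2$. Such a protocol is therefore one with $ms$ devices, one sample each, and budget $E/s^2$. For $d\le s\le d^\alpha$, Theorem 1 shows that it needs $\tilde\Omega(d^2\log\kappa/k)$ slots. Algorithm 1 needs $O(d\log\kappa/k)$. In this setting, the advantage of second-order over first-order aggregation advocated in [1] is nearly a factor $d$.

**3) A single receive beamformer loses the multiplexing gain.** Suppose that the server keeps only one linear combination of its antennas per slot, chosen from the values kept earlier. After normalization, this is a scalar protocol with $n=N$. By Theorem 1, it needs $\tilde\Omega((d+\Delta^2)\log\kappa)$ slots, however the beamformer is optimized. Algorithm 1 gains the factor $k$ because the data are identically distributed, so different devices can report different coordinates of the same mean.

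## V. Conclusion

For ill-conditioned Gaussian regression with many low-energy devices, the communication cost is governed by $d+(d-s)_+^2$. The local-data assumption behind over-the-air Newton methods is thus needed, nearly in full, by every protocol whose cost is linear in $d$. It remains open to remove the logarithmic gaps and to treat large per-device energy, where coded high-precision sums become available.

## Appendix A: Proof of Lemma 2

Let $x_i(\mathcal D;y)\in\mathbb R^n$ be the signals of device $i$ when its data are $\mathcal D$ and the feedback is $y$. Put $\beta=(5md)^{-4}$ and $D=\lceil C(E+\log(2mdn))\rceil$. Define
$$\bar x_i=\frac1{\sqrt2}\Big(\frac{x_i}{\sqrt E},\frac{\|x_i\|^2}E\Big),\qquad\phi_y(\mathcal D)=\frac1{\sqrt{mD}}\big(\bar x_i(\mathcal D;y)^{\otimes j}\big)_{i\le m,\ 1\le j\le D}.$$
By (1), $\phi_y$ is a test.

Fix $(M,\theta)$. Given all data, the density of $Y$ is the standard Gaussian density evaluated at $y-\sum_ix_i(\mathcal D_i;y)$. It does not involve $\theta$, so $\nabla_\theta\log L=\sum_i\mathbb E[S_i\mid Y]$. The scores satisfy $\mathbb ES_i=0$, $\mathbb E\|S_i\|^2\le d^2$ and $\mathbb E\|S_i\|^4\le9d^4$.

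Fix $i$, and let $\mathcal G$ be generated by $Y$ and the data of the other devices. By Jensen's inequality, it suffices to bound $\Pi\bar S$, where $\bar S=\mathbb E[S_i\mid\mathcal G]$.

Let $\mathbb Q$ be the law of the system when device $i$ is silent. Under $\mathbb Q$, $\mathcal D_i$ is independent of $\mathcal G$. With $\zeta=Y-\sum_{i'\ne i}x_{i'}$, we have
$$\frac{d\mathbb P}{d\mathbb Q}=e^R,\qquad R=\langle\zeta,x_i\rangle-\tfrac12\|x_i\|^2,\qquad\bar S=\frac{\mathbb E_{\mathbb Q}[S_ie^R\mid\mathcal G]}f,$$
where $f=\mathbb E_{\mathbb Q}[e^R\mid\mathcal G]$. Under $\mathbb Q$, $\zeta$ is white noise and $x_i$ is predictable. The exponential martingale gives $\mathbb E_{\mathbb Q}e^{\pm4\langle\zeta,x_i\rangle}\le e^{8E}$, and hence $\mathbb E_{\mathbb Q}e^{4|R|}\le2e^{10E}$.

Consider the $\mathcal G$-measurable event
$$\mathcal H=\big\{f\ge\beta,\ \|\zeta\|\le\sqrt E+\sqrt n+\sqrt{2\log(1/\beta)}\big\}.$$
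We split $\bar S$ into three terms.

*Term 1: outside $\mathcal H$.* We have $\mathbb P(f<\beta)=\mathbb E_{\mathbb Q}[f1_{f<\beta}]\le\beta$. Under $\mathbb P$, $\zeta$ is $x_i$ plus the channel noise, so Gaussian concentration gives $\mathbb P(\mathcal H^c)\le2\beta$. By Cauchy–Schwarz,
$$\mathbb E\big[\|\bar S\|^21_{\mathcal H^c}\big]\le3d^2\sqrt{2\beta}\le(2m)^{-2}.$$

*Term 2: the Taylor remainder.* Write $e^R=\sum_{j\le D}R^j/j!+\varrho$, where $|\varrho|\le2^{-D}e^{2|R|}$. Changing measure and applying conditional Cauchy–Schwarz gives
$$\mathbb E\Big[1_{\mathcal H}\frac{\|\mathbb E_{\mathbb Q}[S_i\varrho\mid\mathcal G]\|^2}{f^2}\Big]\le\frac{d^2}\beta\,\mathbb E_{\mathbb Q}\varrho^2\le\frac{2d^2e^{10E}}{\beta4^D}\le(2m)^{-2}.$$

*Term 3: the polynomial.* The term $j=0$ vanishes because $S_i$ is centered. We have $R=\langle\bar\zeta,\bar x_i\rangle$ with $\bar\zeta=\sqrt2(\sqrt E\zeta,-E/2)$. On $\mathcal H$, $\|\bar\zeta\|\le b:=CD(1+\sqrt{nE})$. Moreover, $\mathbb E_{\mathbb Q}[\bar x_i^{\otimes j}S_i^\top\mid\mathcal G]$ is a block of $\sqrt{mD}\,G_{\phi_Y}$. After projection by $\Pi$, this term has norm at most
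$$\frac{\sqrt{mD}}\beta\sum_{j=1}^D\frac{b^j}{j!}\,\|G_{\phi_Y}\Pi\|_F\le\frac{\sqrt{mD}}\beta\Big(\frac{eb}D\Big)^D\|G_{\phi_Y}\Pi\|_F\le\frac{e^{C_1\Lambda}}m\|G_{\phi_Y}\Pi\|_F.$$

Summing the three $L^2$ bounds over all devices proves the lemma. ∎

## Appendix B: Proof of Lemma 3

We first prove two auxiliary facts. The first is a smoothing property of a Radon transform. Spectral analysis of such transforms was used for communication lower bounds by Klartag and Regev [21] and in [13].

**Lemma 5.** Let $r\ge2$ be an integer and $j-s\ge4r+1$. Let $\psi$ be a smooth vector-valued function on the $s$-dimensional subspaces of $\mathbb R^j$, with $\|\psi\|\le1$. For a unit vector $a$, let $\Psi(a)$ be the average of $\psi$ over the subspaces orthogonal to $a$. Then $\|\nabla\Psi\|_{L^r}\le j^4$ for the uniform measure on the sphere.

*Proof.* Write $\Psi=\mathcal T\psi$. By the Funk–Hecke formula, $\mathcal T\mathcal T^*$ acts on harmonics of degree $\nu$ as multiplication by $\mu_\nu=\mathbb E\,P_\nu(\tau)$. Here $P_\nu$ is the Gegenbauer polynomial for $\mathbb R^j$ with $P_\nu(1)=1$, and $\tau$ is a coordinate of a uniform unit vector in $\mathbb R^{j-s}$. Odd degrees give zero. With rising factorials,
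$$P_{2l}(\tau)={}_2F_1\big(-l,\,l+\tfrac j2-1;\,\tfrac{j-1}2;\,1-\tau^2\big),\qquad\mathbb E(1-\tau^2)^i=\frac{((j-s-1)/2)_i}{((j-s)/2)_i}.$$
The Pfaff–Saalschütz identity
$${}_3F_2(-l,a,b;\,c,1+a+b-c-l;\,1)=\frac{(c-a)_l(c-b)_l}{(c)_l(c-a-b)_l}$$
then gives, for $l\ge1$,
$$\mu_{2l}=\frac{(1/2)_l\,(s/2)_l}{((j-s)/2)_l\,((j-1)/2)_l}\le\frac{(1/2)_l}{(2r+1/2)_l}=\frac{(1/2)_{2r}}{(l+1/2)_{2r}}\le\Big(\frac{2r}l\Big)^{2r}.$$

Let $\mathcal R$ generate rotation in a coordinate plane. It preserves harmonics of degree $\nu$ and has norm at most $\nu$ on them. Hence $\|\mathcal R^r\Psi\|_{L^2}\le(4r)^r\le j^r$.

Fix $x\ge1$ and put $\sigma=1/(jx)$. On $[0,\sigma]$, the function $F(t)=\Psi(e^{t\mathcal R}a)$ differs from its Taylor polynomial of degree $r-1$ by at most $\varrho=\sigma^{r-1}\int_0^\sigma\|F^{(r)}\|$. Rotation invariance gives $\|\varrho\|_{L^2}\le x^{-r}$.

If $\varrho\le1$, the Taylor polynomial is bounded by 2 on $[0,\sigma]$. Markov's polynomial inequality then gives $\|F'(0)\|\le4r^2/\sigma$. Thus
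$$\mathbb P(\|\mathcal R\Psi\|>4r^2jx)\le x^{-2r},$$
and integration yields $\|\mathcal R\Psi\|_{L^r}\le8r^2j\le j^3$. Finally, $\|\nabla\Psi\|_F^2$ is the sum of $\|\mathcal R\Psi\|^2$ over the $\binom j2$ coordinate planes. ∎

**Lemma 6.** Let $q\le d$ and $0<\delta<1$. Let $f$ be a permutation-invariant function of i.i.d. variables $X_1,\dots,X_q$, with values in the $q\times q$ matrices satisfying $0\preceq f\preceq dI$. Suppose that $\mathbb Ef$ has at least $q/2$ eigenvalues above $\delta^2$. Put $n_0=\lceil512\log(4d^2/\delta^2)\rceil$. For $1\le t\le q/n_0$, the matrix $\mathbb E[f\mid X_1,\dots,X_t]$ has, in expectation, at least $q/4$ eigenvalues above $\delta^2/8$.

*Proof.* Let $r=\lceil q/2\rceil$. Choose $U$ with $\|U\|\le1/\delta$ such that $\tilde f=U^\top fU$ has mean $I_r$. Take $n_0$ disjoint blocks of $t$ variables. Let $P_l$ be the spectral projector of $\mathbb E[\tilde f\mid\text{block }l]$ for eigenvalues at most $1/8$. These projectors are i.i.d. Write $\bar P$ for their expectation and $\hat P$ for their average. Conditioning on each block gives $\mathbb E\operatorname{tr}(\tilde f\hat P)\le r/8$.

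The matrix Hoeffding inequality [22, Theorem 1.3] states that $n_0$ independent centered symmetric $r\times r$ contractions have a sum with largest eigenvalue at least $x$ with probability at most $re^{-x^2/(8n_0)}$. Hence $\bar P-\hat P\preceq I/8$ except with probability $re^{-n_0/512}$. Therefore
$$\operatorname{tr}\bar P=\mathbb E\operatorname{tr}(\tilde f\hat P)+\mathbb E\operatorname{tr}\big(\tilde f(\bar P-\hat P)\big)\le\frac r8+\frac r8+\frac{rd}{\delta^2}\,re^{-n_0/512}\le\frac r2.$$
On average, at least $r/2$ eigenvalues of the conditional mean of $\tilde f$ exceed $1/8$. The min-max principle and $\|U\|\le1/\delta$ finish the proof. ∎

We now prove Lemma 3. Let $\mathcal A$ be the sensitive set, and assume $\gamma(\mathcal A)>0$. We may take $\phi$ smooth and compactly supported. Indeed, such tests approximate $\phi$ almost everywhere, and their Jacobians converge at each $(M,\theta)$. Sensitivity involves finitely many $\theta$ and strict inequalities, so Fatou's lemma passes the bound to the limit.

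**Step 1: restricting the samples to a subspace.** Put $V=\mathbb R^{d-q+1}$, with last basis vector $e_\star$. Let $\bar Z=[Z,\mathbf v]$, and let $A$ be $M$ with the row $\eta\theta^\top$ appended. A data set is then $(\bar Z,\bar ZA+\eta\Xi)$. Write $A_\vartheta=A+\eta e_\star\vartheta^\top$.

In the polar decomposition $\bar Z=(\bar Z\bar Z^\top)^{1/2}O$, the two factors are independent. For a subspace $B\subseteq V$ of dimension at least $s$, replace $O$ by a uniform orthonormal $s$-frame in $B$. Let $F_B(A)$ be the resulting expectation of $\phi(\bar Z,\bar ZA+\eta\Xi)$. Let $G_B(A)$ be the Jacobian of $F_B(A_\vartheta)$ at $\vartheta=0$. Then:

- $G_V(A)=G_\phi(M,\theta)$.
- $F_B$ and $G_B$ depend on $A$ only through $P_BA$.
- $F_B$ is the average of $F_{B'}$ over subspaces $B'\subseteq B$ of any fixed dimension at least $s$. The same holds for $G_B$.
- $\|G_B\|\le\sqrt d$, because $G_B=\mathbb E[\phi\,(\Xi^\top\bar Ze_\star)^\top]$ and $\mathbb E\|\bar Ze_\star\|^2\le d$.

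Let $a_1,a_2,\dots$ be a uniform orthonormal basis of $V$, and put $B_t=\operatorname{span}(a_1,\dots,a_t)^\perp$. For $t\le q$, define
$$J_t(A)=\mathbb E_{B'}\big[G_{B'}(A)^\top G_{B'}(A)\big],$$
where $B'$ is a uniform subspace of $B_t$ with codimension $q$ in $V$.

**Step 2: a large response determines a missing row.** Let $A$ be any square-integrable random matrix independent of the basis. Put $b_t=A^\top a_t$. Let $\mathcal F_t$ be generated by the basis and $b_{t+1},b_{t+2},\dots$, and put $\tilde b_t=b_t-\mathbb E[b_t\mid\mathcal F_t]$. The matrices $J_t(A_\vartheta)$ are $\mathcal F_t$-measurable. We claim that, for $1\le t\le q$,
$$\mathbb E\sup_{\|\vartheta\|\le3}\tilde b_t^\top J_t(A_\vartheta)\tilde b_t\le4\eta^2d^{10}.\tag{4}$$

Let $A'$ be a conditionally independent copy of $A$ given $\mathcal F_t$, and put $x=(A'-A)^\top a_t$. Given the basis, draw $B'\subseteq B_t$ as above, independently of $(A,A')$. Set $B''=B'\oplus\mathbb Ra_t$. Then $P_{B''}A'=P_{B''}(A+a_tx^\top)$.

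For unit $a\in B''$, define $\Psi(a;A)=F_{B''\cap a^\perp}(A)$. For all $a$, $A$ and $x$,
$$\Psi(a;A+ax^\top)=\Psi(a;A).$$
Differentiate this identity at $a=a_t$, with $A$ and $x$ fixed, in the tangent direction $\tau=P_{B'}e_\star$. The derivative through the second argument is $\eta^{-1}G_{B'}(A)x$. Thus
$$G_{B'}(A)x=\eta\big[\partial_\tau\Psi(a_t;A)-\partial_\tau\Psi(a_t;A')\big],\tag{5}$$
where $\partial_\tau$ acts on the first argument. This is a consistency relation in the spirit of John's equation for the ray transform [23]. It also holds with $A_\vartheta,A'_\vartheta$ in place of $A,A'$.

The dimension $j=d-2q+2$ of $B''$ satisfies $j\le d$ and $j-s\ge8q+2$. Lemma 5 therefore applies with $r=2q$. It also applies to differences between two values of $\vartheta$, because each $F_B(A_\vartheta)$ is $\sqrt d$-Lipschitz in $\vartheta$.

Cover the ball $\|\vartheta\|\le3$ by nets of radius $3\cdot2^{-i}$ and size at most $(3\cdot2^i)^q$, starting from $\{0\}$. Join each net point to a nearest point of the preceding net. For fixed $A$ and $B''$, and uniform $a$, this gives
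$$\Big\|\sup_{\|\vartheta\|\le3}\|\nabla\Psi(a;A_\vartheta)\|_F\Big\|_{L^{2q}}\le j^4\Big(1+\sum_{i\ge1}(3\cdot2^i)^{1/2}\,6\cdot2^{-i}\sqrt d\Big)\le d^5.\tag{6}$$
The last inequality holds because $C_2$, and hence $d$, is large.

Each of $A$ and $A'$, taken separately, is independent of $(B'',a_t)$. Given $B''$, the vector $a_t$ is uniform on its unit sphere. Hence (5), (6) and $\|\tau\|\le1$ give
$$\mathbb E\sup_{\|\vartheta\|\le3}\|G_{B'}(A_\vartheta)x\|^2\le4\eta^2d^{10}.$$
Averaging over $B'$ and applying Jensen's inequality to $A'$ proves (4).

**Step 3: the response persists for many rows.** Now draw $M$ from $\gamma(\cdot\mid\mathcal A)$. Independently, draw $\theta$ uniformly from $[-q^{-1/2},q^{-1/2}]^q$. Let $K_t$ be the unique maximizer of $\det(I+K)$ over the convex hull of
$$\big\{J_t(A_\vartheta)/(\eta^2d^{10}):\|\vartheta\|\le3\big\}.$$
It is $\mathcal F_t$-measurable, and (4) gives $\mathbb E\,\tilde b_t^\top K_t\tilde b_t\le4$.

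Fix $A$. Since $M$ is sensitive and $\|\theta\|\le1$, some probability measure $\pi$ on $\{\|\vartheta\|\le3\}$ makes $\int G_V(A_\vartheta)^\top G_V(A_\vartheta)\,d\pi$ have at least $q/2$ eigenvalues above $\delta^2$.

Generate the basis by Gram–Schmidt from i.i.d. Gaussian vectors $X_1,X_2,\dots$, and set
$$f=\int G_{B_q}(A_\vartheta)^\top G_{B_q}(A_\vartheta)\,d\pi.$$
This is a permutation-invariant function of $X_1,\dots,X_q$. By Jensen's inequality, its mean dominates the preceding matrix. Also $\mathbb E[f\mid X_1,\dots,X_t]=\int J_t(A_\vartheta)\,d\pi$. Lemma 6 shows that, for $1\le t\le t_0:=\lfloor q/n_0\rfloor$,
$$\mathbb E\log\det(I+K_t)\ge\frac q4\log\frac{\delta^2}{8\eta^2d^{10}}\ge\frac q4\log\frac1\eta.\tag{7}$$

**Step 4: entropy.** Let $\mathsf D$ be the relative entropy of $A$ with respect to a standard Gaussian matrix. Bounding its density gives
$$\mathsf D\le\log\frac1{\gamma(\mathcal A)}+2q\log\frac1\eta.$$

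For standard Gaussian $b$, any center $b_0$ and any $K\succeq0$,
$$\mathbb E\exp\big(-\tfrac12(b-b_0)^\top K(b-b_0)\big)\le\det(I+K)^{-1/2}.$$
Apply the Donsker–Varadhan inequality $\mathrm{KL}(P\|P')\ge\mathbb E_PF-\log\mathbb E_{P'}e^F$ to the law of $b_t$ given $\mathcal F_t$. Rotation invariance, the chain rule and (7) give
$$\mathsf D\ge\sum_{t=1}^{t_0}\frac12\,\mathbb E\big[\log\det(I+K_t)-\tilde b_t^\top K_t\tilde b_t\big]\ge t_0\Big(\frac q8\log\frac1\eta-2\Big).$$
For large $C_2$, both $t_0$ and $q\log(1/\eta)$ are at least 64. Then $\log(1/\gamma(\mathcal A))\ge(t_0q/16)\log(1/\eta)$. Since $t_0\ge cq/\log(d/\delta)$, the lemma follows. ∎

## Appendix C: Proof of Theorem 1

We work with the associated scalar protocol. Since $\Lambda\ge c\log(2d)$, the hypothesis gives $\log(1/\eta)\ge\frac14\log\kappa$. For each prior below, we fix a seed that attains the stated failure probability. The protocol is then deterministic.

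*The linear term.* Take $q=1$ and $\theta=1$ in (2). By Markov's inequality, $\mathbb P(\|M\|>40d)\le1/6400$. Thus $\mathcal E(\hat w)\le0.01$ with probability at least $0.98$. On that event, (3) gives $\eta\hat w_2\ge0.4$ and $\|M+\hat w_1/\hat w_2\|\le\eta/4$. A ball of this radius has $\gamma$-measure at most $\eta^{d-1}$. Lemma 1 gives
$$\mathcal I\ge cd\log\kappa.\tag{8}$$
If $\Delta\le C_3\Lambda$, then $\Delta^2/\Lambda\le C_3d$ and we are done. Assume from now on that $\Delta>C_3\Lambda$, with $C_3$ sufficiently large.

*An estimator of $\theta$.* Take $q=\lfloor\Delta/10\rfloor$ and draw $\theta\sim\mathcal N(0,I/q)$ independently of $M$. Except with probability $0.011$, both $\mathcal E(\hat w)\le0.01$ and $|\|\theta\|-1|\le0.01$ hold.

Let $\hat\theta=\hat w_2/\|\hat w_2\|$, or any fixed unit vector if $\hat w_2=0$. On the preceding event, (3) places $\hat\theta$ within $0.202$ of $\theta/\|\theta\|$. Hence
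$$\|\hat\theta-\theta\|_{L^2}\le\sqrt{0.202^2+4(0.011)}+\sqrt{2/q}\le0.3.\tag{9}$$

*Directions without response.* Put $\delta=e^{-C_1\Lambda}/\sqrt{2d}$, and let $\mathcal A_y$ be the set of $M$ that are $\delta$-sensitive for $\phi_y$. Define $\Pi(Y,M)=0$ if $M\in\mathcal A_Y$.

Otherwise, let $J$ maximize $\det(\delta^2I+J)$ over $\mathcal C_{\phi_Y}(M)$. Let $\Pi$ be its spectral projector for eigenvalues at most $\delta^2$, so that $\operatorname{tr}\Pi\ge q/2$. For $\|\theta\|\le2$ and $G=G_{\phi_Y}(M,\theta)$, first-order optimality gives
$$\operatorname{tr}\big[(\delta^2I+J)^{-1}G^\top G\big]\le\operatorname{tr}\big[(\delta^2I+J)^{-1}J\big]\le q.$$
It follows that $\|G\Pi\|_F^2\le2q\delta^2$. For all $\theta$ we have $\|G\|_F\le d$, and $\mathbb P(\|\theta\|>2)\le e^{-q/2}$. Integrating Lemma 2 over the prior yields
$$\|\Pi\nabla_\theta\log L\|_{L^2}\le2+e^{C_1\Lambda}de^{-q/4}\le3.\tag{10}$$

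*The quadratic term.* Both $\Pi$ and $\hat\theta$ are functions of $(Y,M)$. Integration by parts in $\theta$, as in the van Trees inequality [24], gives
$$\mathbb E\operatorname{tr}\Pi=\mathbb E\big\langle\Pi(\theta-\hat\theta),\,q\theta-\nabla_\theta\log L\big\rangle.$$
Boundary terms vanish because $L$ is bounded and the prior is Gaussian. By (9) and (10), the right side is at most $0.3(q+3)$. Therefore $\mathbb P(M\in\mathcal A_Y)\ge1/3$.

Since $\log(d/\delta)=O(\Lambda)$, Lemma 3 applies and gives $\gamma(\mathcal A_y)\le\eta^{c\Delta^2/\Lambda}$ for every $y$. Lemma 1 now gives $\mathcal I\ge c(\Delta^2/\Lambda)\log\kappa$. Together with (8), this proves the theorem. ∎

## Appendix D: Proof of Theorem 2

*Groups.* There are at most $R=2T+1$ calls to $\operatorname{Avg}$. Assign the devices independently and uniformly to $R$ groups.

For a sum of independent $k\times k$ matrices between $0$ and $I$ whose mean has least eigenvalue $\mu$, the matrix Chernoff bound [22, Theorem 1.1] gives $\mathbb P(\lambda_{\min}\le\mu/2)\le ke^{-\mu/8}$. Here $\mu=g/R$. Hence some partition has gain at least $g'=g/(2R)$ in every group. Fix this partition.

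Take $\omega^2=\iota^2\epsilon/(12d^2R)$. Under the hypothesis, the bound in Lemma 4 is at most $\iota^2\epsilon/R$. Each group's data are independent of all earlier rounds. Thus a call whose statistic has conditional $L^2$ norm at most $2d$ errs by more than $\iota$ with probability at most $\epsilon/R$.

We verify this moment condition inductively, assuming that all earlier errors are at most $\iota$. A union bound then gives total failure probability at most $\epsilon$.

*Second block.* The pair $(\tilde u,\tilde v)$ has the law of the residual of $(u_2,v)$ after population regression on $u_1$. This holds because the residual rows are i.i.d. Gaussian and independent of $U_1$. Consequently,
$$\tilde\Sigma:=\mathbb E\,\tilde u\tilde u^\top=\Sigma_{22}-\Sigma_{21}\Sigma_{11}^{-1}\Sigma_{12},\qquad I\preceq\tilde\Sigma\preceq\kappa I,\qquad\mathbb E\,\tilde u\tilde v=\tilde\Sigma w_2^*,\qquad\|w_2^*\|_{\tilde\Sigma}\le1.$$

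If $W_t\succeq\tilde\Sigma$, both statistics in Step 2 have second moment at most $3d^2$. An error of at most $\iota$ gives
$$\tilde\Sigma\preceq W_{t+1}\preceq\tilde\Sigma+2\iota W_t.$$
Since $(2\iota)^T\kappa\le Q^{-T}\kappa\le\iota$, we obtain $\tilde\Sigma\preceq W_T\preceq(1+5\iota)\tilde\Sigma$. It follows that
$$\|\hat w_2-w_2^*\|_{\tilde\Sigma}\le\|(W_T^{-1}\tilde\Sigma-I)w_2^*\|_{\tilde\Sigma}+\iota\le6\iota.$$

*First block.* Condition on $\hat w_2$. Let $w^\circ$ be the population regression vector of $v-u_2^\top\hat w_2$ on $u_1$. Then
$$\mathcal E(w_1,\hat w_2)=\|\hat w_2-w_2^*\|_{\tilde\Sigma}^2+\|w_1-w^\circ\|_{\Sigma_{11}}^2.\tag{11}$$
In particular, $\|w^\circ\|\le\|(w^\circ,\hat w_2)\|_\Sigma\le1+6\iota\le2$. The residual vector $\varepsilon=\mathbf v-U_2\hat w_2-U_1w^\circ$ is independent of $U_1$, and its entries have variance at most 2.

Put $\Gamma_t=\lambda_t\mathbb E(H+\lambda_tI)^{-1}$, so that $\mathbb Ep_t=(I-\Gamma_t)(w^{(t)}-w^\circ)$. By sign symmetry, $\Gamma_t$ is diagonal in an eigenbasis of $\Sigma_{11}$. Since $s'=d_1+2$, the inverse-Wishart mean is $\mathbb EH^{-1}=s'\Sigma_{11}^{-1}$. Hence $0\preceq\Gamma_t\preceq I$ and $\Gamma_t\preceq s'\lambda_t\Sigma_{11}^{-1}$, which imply
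$$\|\Gamma_tx\|_{\Sigma_{11}}\le\min\big\{\|x\|_{\Sigma_{11}},\ \sqrt{s'\lambda_t}\,\|x\|\big\}.\tag{12}$$

Write $w^{(t)}-w^\circ=r_t+\nu_t$, where
$$r_0=0,\qquad\nu_0=-w^\circ,\qquad r_{t+1}=\Gamma_t(r_t+\nu_t).$$
Then $\nu_{t+1}$ is the aggregation error of step $t$, and $\|\nu_{t+1}\|\le\iota/\sqrt{\lambda_t}$. Thus $\sqrt{\lambda_t}\|\nu_t\|\le2\iota\sqrt Q\le1$ for all $t$. By (12),
$$\|r_t\|_{\Sigma_{11}}\le2T\iota\sqrt{s'Q}\le\sqrt\epsilon/5.$$

To check the moment condition, write
$$p_t=(H+\lambda_tI)^{-1}\big[H\nu_t+U_1^\top(U_1r_t-\varepsilon)/s'\big].$$
Since $\|(H+\lambda_tI)^{-1}U_1^\top\|\le\sqrt{s'}/(2\sqrt{\lambda_t})$, we have $\|\sqrt{\lambda_t}\,p_t\|_{L^2}\le1+\sqrt3/2\le2d$.

Finally, $\lambda_{T-1}\ge\kappa$ gives $\|\nu_T\|_{\Sigma_{11}}\le\iota$. By (11),
$$\mathcal E(\hat w)\le36\iota^2+(\sqrt\epsilon/5+\iota)^2\le\epsilon.$$
Each statistic has length at most $\max\{d,(\Delta+2)^2\}$. Each device transmits in at most one call. This proves the bound on $N$ and the energy constraint. ∎
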